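# Minty variational inequalities with Gaussian data: a sharp threshold for solvability and increase along rays

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $F(x)=\mu x+G(x)$, where $\mu>0$ and $G$ is a smooth stationary isotropic Gaussian vector field on $\mathbb R^n$. The covariance of $G$ is built from a fixed normalized mixture of Gaussian kernels, and its gradient part has weight $\tau\in[0,1]$. We prove that, as $n\to\infty$, solvability of the Minty variational inequality for $F$ has a sharp threshold $\mu_M$. Up to exponentially small probability, there is a solution for $\mu>\mu_M$ and none for $\mu<\mu_M$. We give a variational formula for $\mu_M$ and show that $1<\mu_M\le\sqrt2$, where $1$ is the known threshold for the mean number of Stampacchia solutions. The equality $\mu_M^2=1+\sqrt{1-\tau^2}$, predicted by linearization, holds if and only if $\tau\le\sqrt7/4$. For $\tau=1$, the number $\mu_M$ is the threshold for the primitive of $F$ to increase along rays, and $\mu_M\le\sqrt{8/5}$. Quasi-monotonicity, and for $\tau=1$ quasi-convexity, fails with high probability for every fixed $\mu$.

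**Key words:** Minty variational inequality, Existence of solutions, Increase along rays, Gaussian random field, Phase transition.

**Math. Subject Classification:** 49J40, 90C26, 60G60, 82B44.

## 1 Introduction

Given $K\subseteq\mathbb R^n$ and a continuous map $F:\mathbb R^n\to\mathbb R^n$, the Minty variational inequality [1] (for short, MVI) asks for $x^*\in K$ such that

$$MVI(F,K)\qquad\qquad \langle F(x),\,x^*-x\rangle\le0,\quad\forall\,x\in K .$$

For $K=\mathbb R^n$, every solution is a zero of $F$, that is, a solution of the Stampacchia inequality. Crespi, Ginchev and Rocca [2] identified what more is required when $F=f'$. In that case $x^*$ is a Minty solution exactly when $f$ increases along the rays starting at $x^*$ (for short, $f\in IAR(\mathbb R^n,x^*)$). They also showed by an example that increase along rays does not imply quasi-convexity.

Solvability of MVI is now a standard hypothesis for nonmonotone problems. It gives convergent projection methods [3] and polynomial-time algorithms [4], and increase along rays is studied in [5] under the name of star quasi-convexity. The hypothesis is coNP-hard to decide [4], and these works do not tell how restrictive it is. In a typical large problem, is it close to generalized monotonicity, or close to mere uniqueness of the equilibrium? Can it be read from the Jacobian at the equilibrium? We answer these questions for the Gaussian model of a large nonlinear system.

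Throughout the paper $\mu>0$ and $\tau\in[0,1]$ are fixed. We also fix a finite measure $\rho$ on $(0,\infty)$ with all moments finite and $\int t\,d\rho=1$, and put $C(s)=\int e^{-ts}\,d\rho(t)$. Let $G:\mathbb R^n\to\mathbb R^n$ be the smooth centered Gaussian field with

$$\mathbb E\,G(x+d)G(x)^T=\tfrac1n\Gamma(d),\qquad \Gamma(d)=C\big(\tfrac12|d|^2\big)I+\tau\,C'\big(\tfrac12|d|^2\big)\,dd^T, \tag{1}$$

and let

$$F(x)=\mu x+G(x).$$

Thus $G$ is $\sqrt\tau$ times a gradient field plus $\sqrt{1-\tau}$ times an independent field with independent components. The normalization of $\rho$ only fixes the unit in which $\mu$ is measured. For $\tau=1$ the inequality is of differential type, and the primitive of $F$ is the random landscape of Fyodorov [6]. For $\tau<1$ we have a variant of the nonlinear May model of Fyodorov and Khoruzhenko [7], who take the non-gradient part divergence-free.

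An event holds *with overwhelming probability* (for short, w.o.p.) if its probability is at least $1-e^{-cn}$ for some $c>0$ and all large $n$. Constants may depend on $\rho,\tau,\mu$ and on previously chosen parameters, but never on $n$. The value of $c$ may change from line to line. We write $B_R$ for the closed ball of radius $R$ about $0$, and $\mathbb S$ for the unit sphere.

Our main result, Theorem 5.1, gives a number $\mu_M=\mu_M(\rho,\tau)$ such that w.o.p. $MVI(F,\mathbb R^n)$ has a solution if $\mu>\mu_M$ and has none if $\mu<\mu_M$. We make no claim at $\mu=\mu_M$. The threshold is the zero of the function (9) below, and Theorem 4.2 shows that

$$\mu_M^2=1+\sqrt{1-\tau^2}\quad\text{if }\tau\le\tfrac{\sqrt7}4,\qquad\quad 1+\sqrt{1-\tau^2}<\mu_M^2\le\frac{24\tau^2}{16\tau^2-1}\quad\text{if }\tau>\tfrac{\sqrt7}4 .$$

In the first range the threshold does not depend on $\rho$ and is the one predicted by the Jacobian at the equilibrium. In the second range, which includes the differential type, the obstruction lies at a positive distance from the equilibrium. In contrast, for every fixed $\mu$ the map $F$ is w.o.p. not quasi-monotone, already on a ball of radius independent of $n$ (Theorem 6.1).

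The closest earlier results concern the number of zeros and the derivative at a zero. The mean number of zeros is exponentially large for $\mu<1$ and tends to one for $\mu>1$ [6, 7, 8]. For $\tau=1$ and $\mu>1$, the Hessian spectrum at the minimizer was predicted in [9] and established by Xu and Zeng [10]. The Minty inequality involves the whole field around the zero, and we know of no earlier determination of its threshold. For $\mu\ge1$ we use the Kac–Rice formula with a second moment of the determinant, as in [10, 11], and combine it with the ground state formula for spherical spin glasses [12, 13]. For $\mu<1$ a different argument is needed. We show that, if Minty solutions were not exponentially rare, a perturbation of the field would give a unique zero with probability greater than one.

## 2 The operator seen from one of its zeros

In this section we describe the law of $F$ around a zero. The quantities to be computed are the following.

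**Definition 2.1** The *Minty modulus* and the *local Minty modulus* of $F$ at $x$ are

$$\operatorname{mod}(F,x)=\inf_{y\ne0}\frac{\langle F(x+y)-F(x),y\rangle}{|y|^2},\qquad \operatorname{mod}_0(F,x)=\min_{v\in\mathbb S}\langle F'(x)v,v\rangle .$$

A point $x^*$ solves $MVI(F,\mathbb R^n)$ if and only if $F(x^*)=0$ and $\operatorname{mod}(F,x^*)\ge0$. We put

$$\hat F(y)=F(y)-F(0),\qquad J=G'(0),\qquad w=\mu^{-n}|\det(\mu I+J)|,$$

and, for $u\ge0$,

$$\alpha(u)=-C'(u/2),\qquad \beta(u)=\int_0^1\alpha(su)\,ds .$$

Then $u\beta(u)=2(C(0)-C(u/2))$. The function $\alpha$ is smooth, positive, convex and strictly decreasing, with $\alpha(0)=1$ and $\alpha'(0)<0$. Hence

$$\alpha(u)<\beta(u)\le\tfrac12(1+\alpha(u)),\qquad u>0. \tag{2}$$

We use freely Gaussian concentration and the inequalities of Dudley, Sudakov and Sudakov–Fernique, see [14].

**Lemma 2.1** For every $A>0$ there is $L\ge1$ such that the event

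$$\Omega_L=\big\{\|G^{(k)}(x)\|\le L\sqrt{1+|x|}\ \text{ for all }x\in\mathbb R^n,\ k=0,1,2\big\}$$

has probability at least $1-e^{-An}$. Moreover, $\mathbb E\,w^2\le e^{A_0n}$ for some $A_0>0$.

**Proof** Consider the process $\langle G^{(k)}(x)[v_1,\dots,v_k],v_0\rangle$ on $B_R\times\mathbb S^{k+1}$, with $R\ge1$. Differentiating (1) at $d=0$ shows that its variance is at most $c/n$ and that its canonical metric is at most $cn^{-1/2}$ times the Euclidean one. For $\varepsilon\le1$ the index set is covered by $(cR/\varepsilon)^{4n}$ Euclidean balls of radius $\varepsilon$. Dudley's inequality and concentration give

$$\mathbb P\Big(\sup_{B_R}\|G^{(k)}\|>c\sqrt{\log 2R}+t\Big)\le e^{-nt^2/c}.$$

Summing over $R=2^j$, $j\ge0$, with $t=2^{j/2}L/4$ and $L$ large proves the first claim. The second follows from the same tail bound and $w\le e^{n\|J\|/\mu}$. $\square$

On $\Omega_L$ we have $|G(y)-G(0)|\le3L|y|$ for all $y$. We also have $\langle F(x),x\rangle>0$ for $|x|\ge R_0$, where $R_0$ depends only on $L$ and $\mu$. By Brouwer's theorem, $F$ has a zero almost surely. The zeros are counted by the following form of the Kac–Rice formula.

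**Proposition 2.1** For every Borel set $\mathcal A\subseteq C^\infty(\mathbb R^n,\mathbb R^n)$,

$$\mathbb E\,\#\{x: F(x)=0,\ F(x+\cdot)\in\mathcal A\}=\mathbb E\,[\,w\,;\,\hat F\in\mathcal A\,].$$

**Proof** Let $N(b)=\#\{x:F(x)=b,\ F(x+\cdot)-b\in\mathcal A\}$. The map $F(\cdot+b/\mu)-b$ has the law of $F$, so $\mathbb E N(b)$ does not depend on $b$. Take a probability density $\varphi$ on $\mathbb R^n$. The area formula and stationarity give

$$\begin{aligned}\mathbb E N(0)=\mathbb E\int\varphi(b)N(b)\,db&=\mathbb E\int\varphi(F(x))\,|\det F'(x)|\,\mathbf 1_{\mathcal A}\big(F(x+\cdot)-F(x)\big)\,dx\\&=\mathbb E\Big[|\det F'(0)|\,\mathbf 1_{\mathcal A}(\hat F)\int\varphi(\mu x+G(0))\,dx\Big].\end{aligned}$$

The last integral equals $\mu^{-n}$. $\square$

We now isolate the scalar component of $G$ that is shifted by the weight $w$. From (1),

$$n\,\mathbb E J_{ik}J_{jl}=\delta_{ij}\delta_{kl}+\tau\delta_{il}\delta_{jk}+\tau\delta_{ik}\delta_{jl},$$

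$$n\,\mathbb E[G(y)\operatorname{tr}J]=\big[(1+\tau+n\tau)\,\alpha(|y|^2)-\tau|y|^2C''(|y|^2/2)\big]y .$$

Put $\theta=\tau/(1+\tau+n\tau)\le1/n$. The variable $\theta\operatorname{tr}J$ has variance $\tau\theta$. Adding an independent centered Gaussian variable, we obtain a variable $\zeta$ of variance $\tau/n$ (so $\zeta=0$ if $\tau=0$). It satisfies $\mathbb E[\zeta G(y)]=\frac\tau n h(y)$, where

$$h(y)=\big[\alpha(|y|^2)-\theta|y|^2C''(|y|^2/2)\big]y .$$

Since $0\le uC''(u/2)\le1$, we have

$$|h(y)|\le|y|,\qquad |h(y)-\alpha(|y|^2)y|\le|y|/n,\qquad h'(0)=I. \tag{3}$$

The field $G^\perp=G-\zeta h$ is uncorrelated with $\zeta$, hence independent of it. Its derivative at $0$ is $X=J-\zeta I$, and

$$n\,\mathbb E X_{ik}X_{jl}=\delta_{ij}\delta_{kl}+\tau\delta_{il}\delta_{jk}. \tag{4}$$

This is the real elliptic ensemble. Second moments of its characteristic polynomial are computed in [15]. We give a direct proof of the bound that we need.

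**Lemma 2.2** If $\mu\ge1$, then

$$\mathbb E[w^2\mid\zeta]\le16n^2\exp\Big(n\Big[\frac{(\mu+\zeta)^2}{\mu^2+\tau}-1\Big]\Big).$$

**Proof** Fix $m\in\mathbb R$. Let $X_S$ be the principal submatrix indexed by $S$, and let $p_j=\mathbb E\det(mI+X_S)$ for $|S|=j$. Expansion along the last row and column gives $p_{j+1}=mp_j-(\tau j/n)p_{j-1}$, with $p_0=1$ and $p_1=m$. So the $p_j$ are rescaled Hermite polynomials in $m$, and Mehler's formula reads

$$\sum_{j\ge0}\frac{(n\lambda)^jp_j^2}{j!}=\frac1{\sqrt{1-\lambda^2\tau^2}}\exp\frac{n\lambda m^2}{1+\lambda\tau},\qquad0<\lambda<1. \tag{5}$$

The law of $X$ is invariant under conjugation by diagonal sign matrices, so the non-principal minors of $mI+X$ have mean zero. Hence $\mathbb E\det(mI+X+Y)=\sum_Sp_{n-|S|}\det Y_S$ for every deterministic matrix $Y$. In terms of Wick products [16, Chapter 3], this says that

$$\det(mI+X)=\sum_Sp_{n-|S|}\,W_S,\qquad W_S=\ :\!\det X_S\!:\ .$$

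By (4), a Wick pairing matches a factor $X_{i\pi(i)}$ of $W_S$ either with $X_{i\pi(i)}$, with weight $1/n$, or with $X_{\pi(i)i}$, with weight $\tau/n$. The matched factors must again form a permutation. Therefore each cycle of $\pi$ is kept or reversed as a whole, which preserves the sign and the index set. It follows that the $W_S$ are orthogonal and that, for $|S|=k$,

$$\mathbb EW_S^2=n^{-k}\sum_\pi\prod_{\text{cycles }z\text{ of }\pi}(1+\tau^{|z|})\le n^{-k}\sum_\pi2^{\#\text{cycles}(\pi)}=n^{-k}(k+1)!\,.$$

Consequently

$$\mathbb E\det(mI+X)^2\le(n+1)\frac{n!}{n^n}\sum_{j=0}^n\frac{n^jp_j^2}{j!}.$$

The last sum is at most $\lambda^{-n}$ times (5). Take $\lambda=(1-\frac1{2n})\mu^{-2}$. Then $\lambda^{-n}\le2\mu^{2n}$, $(1-\lambda^2\tau^2)^{-1/2}\le\sqrt{2n}$ and $\lambda/(1+\lambda\tau)\le1/(\mu^2+\tau)$. It remains to use $n!\le e\sqrt n\,(n/e)^n$ and to put $m=\mu+\zeta$. $\square$

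**Proposition 2.2** Let $\mu\ge1$ and $\varepsilon>0$. Let $\mathcal B$ be an event determined by $G^\perp$ whose probability is exponentially small in $n$. Then $\mathbb E[\,w\,;\,\mathcal B\cup\{|\zeta-\tau/\mu|>\varepsilon\}]$ is exponentially small.

**Proof** For $\tau=0$, apply the Cauchy–Schwarz inequality and Lemma 2.2. For $\tau>0$, apply them conditionally on $\zeta$, and use

$$\frac{(\mu+z)^2}{\mu^2+\tau}-1-\frac{z^2}\tau=-\frac{(\mu z-\tau)^2}{\tau(\mu^2+\tau)} .$$

For every Borel set $T\subseteq\mathbb R$ and every event $\mathcal B'$ determined by $G^\perp$, this gives

$$\mathbb E[\,w\,;\,\mathcal B',\ \zeta\in T]\le c\,n^{3/2}\,\mathbb P(\mathcal B')^{1/2}\int_T\exp\Big(-\frac{n(\mu z-\tau)^2}{2\tau(\mu^2+\tau)}\Big)dz .$$

Take first $\mathcal B'=\mathcal B$ and $T=\mathbb R$, and then the sure event and $T=\{z:|z-\tau/\mu|>\varepsilon\}$. $\square$

## 3 Minty modulus and ground state energies

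On each sphere about the origin, the quotient that defines $\operatorname{mod}(F,0)$ is a constant plus the Hamiltonian of a spherical spin glass. We recall how its minimum is computed.

**Definition 3.1** A *mixture* is a series $\xi(q)=\sum_{p\ge0}a_pq^p$ with $a_p\ge0$, $\xi'(1)<\infty$ and $\xi''\not\equiv0$. Its *ground state energy* is

$$\mathcal E(\xi)=\frac12\inf_\varphi\Big\{\xi'(0)\varphi(0)+\int_0^1\Big(\xi''(q)\varphi(q)+\frac1{\varphi(q)}\Big)dq\Big\},$$

where $\varphi$ ranges over the continuous, positive, nonincreasing and concave functions on $[0,1]$.

We shall use the bounds

$$\int_0^1\sqrt{\xi''(q)+\xi'(0)}\,dq\ \le\ \mathcal E(\xi)\ \le\ \sqrt{\xi'(1)} . \tag{6}$$

The upper bound comes from constant $\varphi$. The lower bound follows from $\varphi(0)\ge\varphi(q)$ and the arithmetic-geometric mean inequality.

The next statement is the theorem of Chen and Sen [12], obtained also by Jagannath and Tobasco [13], adapted to our setting.

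**Proposition 3.1** Let $\xi$ be a mixture and $Y$ a continuous centered Gaussian process on $\mathbb S$ with $n\,\mathbb EY(v)Y(v')=\xi(\langle v,v'\rangle)$. For every $\varepsilon>0$, w.o.p. $|\min Y+\mathcal E(\xi)|\le\varepsilon$.

**Proof** By symmetry and concentration, it suffices to show that $\mathbb E\max Y\to\mathcal E(\xi)$. Suppose first that $\xi$ is a polynomial. If we drop the constant part of $Y$ and replace its linear part by a fixed linear form of norm $\sqrt{a_1}$, the convergence is [12, Theorem 1], with $\varphi(q)=L-\int_0^q\alpha$ in the notation used there. These changes do not affect the limit. Indeed, the constant part has mean zero, the norm of the linear part tends to $\sqrt{a_1}$ in $L^1$, and the remaining part is independent of both and rotation invariant.

In general, let $\xi^k$ be the truncation at degree $k$, and put $\varepsilon_k=(\xi-\xi^k)'(1)\to0$. By Sudakov–Fernique comparison with a linear process, truncation changes $\mathbb E\max Y$ by at most $\sqrt{\varepsilon_k}$. It decreases the expression in braces in Definition 3.1 by at most $\varepsilon_k\varphi(0)$. Since $\varphi(q)\ge(1-q)\varphi(0)$, near-minimizers for $\xi^k$ have $\varphi(0)$ bounded uniformly in large $k$. Hence $\mathcal E(\xi^k)\to\mathcal E(\xi)$. $\square$

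For $r\ge0$ and $v\in\mathbb S$ put

$$Y_r(v)=\int_0^1\langle G'(srv)v,v\rangle\,ds .$$

For $r>0$ this equals $\langle G(rv)-G(0),v\rangle/r$. With $u=r^2$ and $q=\langle v,v'\rangle$, formula (1) gives

$$v^T\Gamma(rv-rv')v'=qC(u(1-q))-\tau u(1-q)^2C'(u(1-q)),$$

$$v^T\Gamma(rv)v'=v^T\Gamma(rv')v'=q\,[C(u/2)+\tau uC'(u/2)],\qquad v^T\Gamma(0)v'=qC(0).$$

Therefore $n\,\mathbb EY_r(v)Y_r(v')=\xi_u(q)$, where

$$\xi_u(q)=q\,[\beta(u)+2\tau\alpha(u)]-q(1-q)\,\beta(2u(1-q))+\tau(1-q)^2\alpha(2u(1-q)). \tag{7}$$

This function is smooth in $(u,q)\in[0,\infty)\times[-1,1]$, and $\xi_u''(1)=2+2\tau+uC''(0)>0$. It is positive definite on spheres of all dimensions, so it is a mixture by Schoenberg's theorem [17]. We write $\mathcal E_u=\mathcal E(\xi_u)$. From (6) and (7),

$$\xi_u'(1)=1+\beta(u)+2\tau\alpha(u),\qquad\xi_0(q)=\tau+(1+\tau)q^2,\qquad\mathcal E_0=\sqrt{2+2\tau}. \tag{8}$$

**Proposition 3.2** The function $u\mapsto\mathcal E_u$ is continuous. For every $\varepsilon>0$, w.o.p.

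$$\sup_{r\ge0}\big|\min Y_r+\mathcal E_{r^2}\big|\le\varepsilon .$$

**Proof** Take $L$ from Lemma 2.1 with $A=1$. On $\Omega_L$, the function $r\mapsto\min Y_r$ is $L\sqrt{1+R}$-Lipschitz on $[0,R]$, and $|\min Y_r|\le2L\sqrt{1+r}/r$. By Proposition 3.1 it converges in probability to $-\mathcal E_{r^2}$ for each $r$, so the limit obeys the same two bounds. Choose $R$ so that the second bound is below $\varepsilon/2$ for $r\ge R$, and apply Proposition 3.1 on a sufficiently fine finite grid in $[0,R]$. $\square$

For $\mu\ge1$ define

$$\kappa(\mu)=\inf_{u\ge0}\Big\{\mu+\frac{\tau\alpha(u)}\mu-\mathcal E_u\Big\},\qquad\kappa_0(\mu)=\mu+\frac\tau\mu-\sqrt{2+2\tau}. \tag{9}$$

**Theorem 3.1** Let $\mu\ge1$. There is a constant $\Lambda$ such that, for every $\varepsilon>0$, w.o.p. every zero $x$ of $F$ satisfies

$$|\operatorname{mod}(F,x)-\kappa(\mu)|\le\varepsilon,\qquad|\operatorname{mod}_0(F,x)-\kappa_0(\mu)|\le\varepsilon,\qquad|F(x+y)|\le\Lambda|y|\quad\forall\,y .$$

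**Proof** We may assume $\varepsilon\le1$. Take $L$ as in the previous proof, and define $Y_r^\perp$ like $Y_r$ with $G^\perp$ in place of $G$. By (3), $|Y_r-Y_r^\perp|\le|\zeta|$. Since $\zeta$ has variance $\tau/n$, Lemma 2.1 and Proposition 3.2 show that w.o.p.

$$\sup_{r\ge0}\big|\min Y_r^\perp+\mathcal E_{r^2}\big|\le\varepsilon/3,\qquad|G^\perp(y)-G^\perp(0)|\le(3L+1)|y|\quad\forall\,y .$$

Let $\mathcal B$ be the event that this fails. It is determined by $G^\perp$. We have

$$\hat F(y)=\mu y+\zeta h(y)+G^\perp(y)-G^\perp(0).$$

Outside $\mathcal B\cup\{|\zeta-\tau/\mu|>\varepsilon/3\}$, and for large $n$, it follows from (3) that $|\hat F(y)|\le(\mu+3L+3)|y|$ and that

$$\Big|\min_{v\in\mathbb S}\int_0^1\langle\hat F'(srv)v,v\rangle\,ds-\Big(\mu+\frac{\tau\alpha(r^2)}\mu-\mathcal E_{r^2}\Big)\Big|\le\varepsilon\qquad\forall\,r\ge0 .$$

Taking the infimum over $r>0$, and separately $r=0$, we see that $\hat F$ has the three asserted properties at $0$. By Propositions 2.1 and 2.2, the mean number of zeros of $F$ that violate one of them is exponentially small. $\square$

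For $\tau=1$ we have $\kappa_0(\mu)=(\mu-1)^2/\mu$, the least Hessian eigenvalue found in [9, 10].

## 4 Comparison of the local and the global modulus

Clearly $\kappa\le\kappa_0$. The next theorem tells exactly when the linearization at the zero gives the right global constant. The answer does not depend on $\rho$.

**Theorem 4.1** Let $\mu\ge1$. Then $\kappa(\mu)=\kappa_0(\mu)$ if and only if

$$\mu\ge\mu_1:=\frac{4\tau\sqrt{2+2\tau}}{1+4\tau}.$$

**Proof** We have

$$\kappa(\mu)-\kappa_0(\mu)=\inf_{u\ge0}\Big\{\mathcal E_0-\mathcal E_u-\frac\tau\mu(1-\alpha(u))\Big\}. \tag{10}$$

By (2) and (8), $\xi_u'(1)\le\mathcal E_0^2-(\frac12+2\tau)(1-\alpha(u))$. The upper bound in (6) and the concavity of the square root give

$$\mathcal E_0-\mathcal E_u\ge\frac{1+4\tau}{4\mathcal E_0}\,(1-\alpha(u)). \tag{11}$$

So (10) vanishes when $\mu\ge\mu_1$.

For the converse, we show that the two sides of (11) differ by $O(u^2)$ as $u\to0$. The function $\xi_u''(q)+\xi_u'(0)$ equals $\mathcal E_0^2+O(u)$ uniformly on $[0,1]$, and its mean is $\xi_u'(1)$. Expanding the square root about this mean, we see that the two bounds in (6) differ by $O(u^2)$. Also $1-\beta(u)=\frac12(1-\alpha(u))+O(u^2)$. Hence the expression in braces in (10) is

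$$\Big(\frac{1+4\tau}{4\mathcal E_0}-\frac\tau\mu\Big)(1-\alpha(u))+O(u^2).$$

Since $\alpha'(0)<0$, it is negative for small $u>0$ when $\mu<\mu_1$. $\square$

**Theorem 4.2** The function $\kappa$ is continuous and strictly increasing on $[1,\infty)$. It has a unique zero $\mu_M$, and $1<\mu_M\le\sqrt2$. If $\tau\le\sqrt7/4$, then $\mu_M^2=1+\sqrt{1-\tau^2}$. If $\tau>\sqrt7/4$, then

$$1+\sqrt{1-\tau^2}<\mu_M^2\le\frac{24\tau^2}{16\tau^2-1}.$$

**Proof** The functions under the infimum in (9) have derivative in $\mu$ between $1-\mu^{-2}$ and $1$. So $\kappa$ is continuous, strictly increasing and unbounded. If $\tau<1$, then $\kappa(1)\le\kappa_0(1)<0$. If $\tau=1$, then $\mu_1=8/5$, and Theorem 4.1 gives $\kappa(1)<\kappa_0(1)=0$. Thus $\mu_M$ exists and exceeds $1$.

Define $\mu_0\ge1$ by $\mu_0^2=1+\sqrt{1-\tau^2}$. Then $\tau^2/\mu_0^2=1-\sqrt{1-\tau^2}$, whence $\mu_0+\tau/\mu_0=\mathcal E_0$ and $\kappa_0(\mu_0)=0$. By Theorem 4.1, $\mu_M\ge\mu_0$, with equality if and only if

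$$(1+4\tau)\mu_0\ge4\tau(\mu_0+\tau/\mu_0).$$

This says that $\tau^2/\mu_0^2\le1/4$, that is, $\tau\le\sqrt7/4$.

Let now $\tau>\sqrt7/4$. By (2), (6) and (8), writing $\alpha=\alpha(u)$,

$$\Big(\mu+\frac{\tau\alpha}\mu\Big)^2-\mathcal E_u^2\ \ge\ \mu^2+\frac{\tau^2\alpha^2}{\mu^2}-\frac\alpha2-\frac32\ \ge\ \mu^2\Big(1-\frac1{16\tau^2}\Big)-\frac32 .$$

Hence $\kappa(\mu)\ge0$ for $\mu^2=24\tau^2/(16\tau^2-1)$, and this number is less than $7/4$. $\square$

**Example 4.1** Let $C(s)=e^{-s}$ and $\tau=1$. Then $\xi_1(q)=q+e^{q-1}(q^2-q+1)$, and (6) gives

$$\mathcal E_1\ge\int_0^1\sqrt{1+e^{q-1}(q^2+3q+1)}\,dq .$$

Numerical quadrature gives about $1.69$ for the integral, while $1.15+e^{-1/2}/1.15<1.68$. This places $\mu_M$ between $1.15$ and $\sqrt{8/5}<1.27$, whereas linearization predicts $1$.

## 5 Existence of solutions

Theorems 3.1 and 4.2 decide solvability for $\mu\ge1$, $\mu\ne\mu_M$. For $\mu<1$, Proposition 2.2 is not available. Nor can we argue by monotonicity in $\mu$, since the zeros of $F$ move with $\mu$. We use a perturbation argument instead. Let

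$$\mathcal M=\{\langle\hat F(y),y\rangle\ge0\ \text{ for all }y\}.$$

The first step is that, on $\mathcal M$, the map $\hat F$ is very unlikely to come close to having a second zero.

**Lemma 5.1** Let $A>0$, $L\ge1$ and $r_0\in[0,1]$, with $r_0>0$ if $\tau=1$. There is $\delta>0$ such that, for large $n$,

$$\mathbb P\big(\Omega_L\cap\mathcal M\cap\{|\hat F(y)|<\delta|y|\text{ for some }|y|>r_0\}\big)\le e^{-An}.$$

**Proof** Choose $R\ge2$ such that, on $\Omega_L$, $|\hat F(y)|\ge\mu|y|/2$ for $|y|\ge R$. Put

$$Z(y)=\langle\hat F(y),y\rangle,\qquad P(r,v)=\int_0^1F'(srv)v\,ds,\qquad Q(r,v)=F'(rv)^Tv .$$

Then $\hat F(rv)=rP$ and $\nabla Z(rv)=r(P+Q)$. There is a constant $L_1$ such that, on $\Omega_L$, the maps $P$ and $Q$ are $L_1$-Lipschitz on $[0,R]\times\mathbb S$ and $\|Z''\|\le L_1$ on $B_{2R}$.

Let $\delta=\eta^2<\min(1,\mu/2)$ with $\eta>0$, and suppose that the event in the statement occurs. Then $|P(r,v)|<\eta^2$ for some $r\in(r_0,R]$ and $v\in\mathbb S$, so $Z(rv)\le\eta^2r^2$. Move from $rv$ a distance $\eta r$ against the gradient of $Z$. Since $Z\ge0$, Taylor's formula gives

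$$0\le\eta^2r^2-\eta r^2|P+Q|+\tfrac12L_1\eta^2r^2 .$$

Hence $|P|+|Q|\le c\eta$ at $(r,v)$. With a larger $c$, the same holds at some point of a fixed $\eta$-net of $[r_0,R]\times\mathbb S$. The net can be chosen with at most $(c/\eta)^{n+1}$ points. Here and below $c$ does not depend on $\eta$.

Fix a point $(r,v)$ of the net and an orthonormal basis $v_1,\dots,v_{n-1}$ of $v^\perp$. By (1), the pairs $(\langle P,v_i\rangle,\langle Q,v_i\rangle)$ are independent centered Gaussian vectors with covariance matrix

$$\frac1n\begin{pmatrix}\beta(r^2)&\tau\alpha(r^2)\\ \tau\alpha(r^2)&1\end{pmatrix}.$$

The function $\beta-\tau^2\alpha^2$ is positive for $r>0$ by (2), and equals $1-\tau^2$ at $r=0$. It is therefore bounded away from zero for $r\in[r_0,R]$. So the joint density of these $2n-2$ variables is at most $(cn)^{n-1}$, while a ball of radius $\eta$ in $\mathbb R^{2n-2}$ has volume at most $(c\eta^2/n)^{n-1}$. A union bound over the net bounds the probability in the statement by $c^n\eta^{n-3}$. It remains to take $\eta$ small. $\square$

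**Proposition 5.1** If $0<\mu<1$, then w.o.p. $MVI(F,\mathbb R^n)$ has no solution.

**Proof** By Proposition 2.1, it suffices to show that $\mathbb E[w;\mathcal M]$ is exponentially small. Let $\mathcal U$ be the set of smooth maps that vanish at $0$ and nowhere else. At most one point can be the only zero of $F$, so Proposition 2.1 also gives

$$\mathbb E[\,w\,;\,\hat F\in\mathcal U\,]\le1. \tag{12}$$

Fix $A=A_0+10$ and the corresponding $L$ from Lemma 2.1. By the Cauchy–Schwarz inequality, an event of probability at most $e^{-An}$ contributes at most $e^{-5n}$ to $\mathbb E[w;\mathcal M]$, and may be discarded.

Put $\sigma=\sqrt{(1+\tau)/2}$. By (4), the matrix $X_s=\frac12(X+X^T)$ belongs to the Gaussian orthogonal ensemble. We use the following facts [18, Chapter 2]. Its spectral distribution converges to the semicircle law $\nu_\sigma$ on $[-2\sigma,2\sigma]$, and its least eigenvalue converges in probability to $-2\sigma$. For each bounded Lipschitz function $\psi$, a deviation of fixed size of $\frac1n\operatorname{tr}\psi(X_s)$ from $\int\psi\,d\nu_\sigma$ has probability at most $e^{-cn^2}$ for large $n$. We also need the elementary integrals

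$$\int\frac{d\nu_\sigma(\lambda)}{2\sigma+\lambda}=\frac1\sigma,\qquad\int\log(2+\lambda)\,d\nu_1(\lambda)=\frac12 .$$

*The case $\tau<1$.* Take $\delta$ from Lemma 5.1 with $r_0=0$, and let $0<\varepsilon\le\min(\delta/2,1/4)$. Put $\psi(\lambda)=1/\max(2\sigma+\lambda,\varepsilon)$. Let $\mathcal M'$ be the part of $\mathcal M$ on which

$$|\hat F(y)|\ge\delta|y|\quad\forall\,y,\qquad\lambda_{\min}(X_s)\le-2\sigma+\varepsilon,\qquad\tfrac1n\operatorname{tr}\psi(X_s)\le\tfrac1\sigma+\varepsilon .$$

The last two conditions fail with probability at most $e^{-cn^2}$. For the condition on $\lambda_{\min}$, use a test function supported in $[-2\sigma,-2\sigma+\varepsilon]$. So it suffices to bound $\mathbb E[w;\mathcal M']$.

Write $M=F'(0)=mI+X$, with $m=\mu+\zeta$. On $\mathcal M'$ the matrix $mI+X_s$ is positive semidefinite, so $m\ge2\sigma-\varepsilon$. If $\tau=0$, then $m=\mu<1<\sqrt2-\varepsilon$, and $\mathcal M'$ is empty. Assume now $\tau>0$.

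If a matrix $N$ has positive definite symmetric part $N_s$, then $\operatorname{tr}N^{-1}\le\operatorname{tr}N_s^{-1}$. Indeed, for $z=N^{-1}v$ we have

$$\langle v,z\rangle=2\langle v,z\rangle-\langle N_sz,z\rangle\le\langle N_s^{-1}v,v\rangle .$$

On $\mathcal M'$, each eigenvalue $\lambda$ of $X_s$ satisfies $m+\varepsilon+\lambda\ge\max(2\sigma+\lambda,\varepsilon)$. Therefore

$$\operatorname{tr}(M+\varepsilon I)^{-1}\le\operatorname{tr}\psi(X_s)\le n(1/\sigma+\varepsilon).$$

Moreover $\|M^{-1}\|\le1/\delta$, so $\|(M-tI)^{-1}-(M+\varepsilon I)^{-1}\|\le8\varepsilon/\delta^2$ for $0\le t\le\varepsilon$. Integrating $\frac d{dt}\log|\det(M-tI)|=-\operatorname{tr}(M-tI)^{-1}$, we obtain

$$|\det(M-\varepsilon I)|\ge|\det M|\,\exp\big(-n\varepsilon(1/\sigma+\varepsilon+8\varepsilon/\delta^2)\big).$$

We now make the change of variable $\zeta\to\zeta-\varepsilon$ in (12), keeping $G^\perp$ fixed:

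$$1\ge\mathbb E\big[\mu^{-n}|\det(M-\varepsilon I)|\,e^{n\varepsilon(\zeta-\varepsilon/2)/\tau}\,;\,\hat F-\varepsilon h\in\mathcal U\big].$$

On $\mathcal M'$ we have $\hat F-\varepsilon h\in\mathcal U$ by (3), and $\zeta\ge2\sigma-1-\varepsilon$. Hence, with $c$ independent of $\varepsilon$,

$$1\ge e^{n\varepsilon(\Delta-c\varepsilon)}\,\mathbb E[w;\mathcal M'],\qquad\Delta=\frac{2\sigma-1}\tau-\frac1\sigma=\frac{1-\sigma}{\sigma\tau}>0 .$$

A small fixed $\varepsilon$ gives the required bound.

*The case $\tau=1$.* Now $X=X_s$ and $\sigma=1$. The law $\gamma$ of $\hat F$ is a Gaussian measure on the Fréchet space of smooth gradient maps vanishing at $0$. For such a map $H$ we write $w(H)=\mu^{-n}|\det H'(0)|$.

The function $\frac12-\log\mu-\frac12(2-\mu)^2$ is the growth rate of the mean number of local minimizers found in [19]. We need only that it is positive for $\mu<1$, which holds because it vanishes at $1$ and has derivative $-(1-\mu)^2/\mu$. Choose $b\in(0,\frac12)$ such that

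$$\Sigma:=\tfrac12-\log\mu-\tfrac12(2+2b-\mu)^2>0 .$$

Put $r_0=b/(2L)$ and $t_1=\mu^{-n}e^{n/2}$. Let $\mathcal D$ be the closed set of maps $H$ such that

$$\langle H(y),y\rangle\ge\tfrac b2|y|^2\ \text{ for }|y|\le r_0,\qquad|H(y)|\le(1+3L)|y|\quad\forall\,y,\qquad w(H)\ge t_1 .$$

With probability tending to one, $\lambda_{\min}(X)\ge-2-b$ and $\det((2+2b)I+X)\ge e^{n/2}$. The independent event $\zeta\ge2+2b-\mu$ has probability $\exp(-\frac n2(2+2b-\mu)^2-o(n))$, which is much larger than $e^{-An}$. If these events and $\Omega_L$ all occur, then $F'(0)\succeq bI$, and Taylor's formula shows that $\hat F\in\mathcal D$. Thus, for large $n$,

$$t_1\gamma(\mathcal D)\ge e^{n\Sigma/2}. \tag{13}$$

Take $\delta$ from Lemma 5.1 with this $r_0$. For $t\ge0$, let $\mathcal A_t$ be the closed set of maps $H$ such that

$$\langle H(y),y\rangle\ge0\quad\forall\,y,\qquad|H(y)|\ge\delta|y|\ \text{ for }|y|>r_0,\qquad w(H)\ge t .$$

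It suffices to bound $\mathbb E[w;\Omega_L,\hat F\in\mathcal A_0]$.

Fix $\varepsilon\in(0,1)$ with $\varepsilon(1+3L)<(1-\varepsilon)\delta$. Let $H=(1-\varepsilon)H_0+\varepsilon H_1$, where $H_0\in\mathcal A_t$ and $H_1\in\mathcal D$. For $0<|y|\le r_0$ we have $\langle H(y),y\rangle>0$. For $|y|>r_0$ we have $H(y)\ne0$ by the choice of $\varepsilon$. So $H\in\mathcal U$. The matrices $H_0'(0)$ and $H_1'(0)$ are symmetric and positive semidefinite, and the determinant is log-concave on such matrices. Hence $w(H)\ge t^{1-\varepsilon}t_1^\varepsilon$.

Gaussian measures are log-concave [20]: every Borel set containing $(1-\varepsilon)\mathcal A_t+\varepsilon\mathcal D$ has measure at least $\gamma(\mathcal A_t)^{1-\varepsilon}\gamma(\mathcal D)^\varepsilon$. We apply this to $\mathcal U\cap\{w\ge t^{1-\varepsilon}t_1^\varepsilon\}$. Then (12) gives

$$1\ge\big(t\,\gamma(\mathcal A_t)\big)^{1-\varepsilon}\big(t_1\gamma(\mathcal D)\big)^\varepsilon .$$

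By (13), $t\,\gamma(\mathcal A_t)\le e^{-cn}$ uniformly in $t>0$. Since $w\le e^{nL/\mu}$ on $\Omega_L$, we conclude that

$$\mathbb E[w;\Omega_L,\hat F\in\mathcal A_0]\le e^{-n}+\int_{e^{-n}}^{e^{nL/\mu}}\gamma(\mathcal A_t)\,dt\le e^{-n}+n(1+L/\mu)e^{-cn}.\qquad\square$$

We can now prove the main result.

**Theorem 5.1** Let $F(x)=\mu x+G(x)$ with $G$ as in (1), and let $\mu_M$ be as in Theorem 4.2.

(i) If $\mu>\mu_M$ and $0<\varepsilon<\kappa(\mu)$, then w.o.p. $MVI(F,\mathbb R^n)$ has exactly one solution $x^*$. It is the only zero of $F$, and

$$\langle F(x),x-x^*\rangle\ge(\kappa(\mu)-\varepsilon)\,|x-x^*|^2\qquad\forall\,x\in\mathbb R^n .$$

(ii) If $0<\mu<\mu_M$, then w.o.p. $MVI(F,\mathbb R^n)$ has no solution.

Moreover, there is $R$ independent of $n$ such that w.o.p. $MVI(F,K)$ and $MVI(F,\mathbb R^n)$ have the same solutions for every set $K\supseteq B_R$.

**Proof** In case (i), $F$ has a zero $x^*$, and Theorem 3.1 gives the inequality. The inequality excludes other zeros, hence other solutions. In case (ii) with $\mu\ge1$, Theorem 3.1 shows that w.o.p. every zero has negative Minty modulus. For $\mu<1$ we apply Proposition 5.1.

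For the last claim we work on $\Omega_L$. Choose $R>R_0$ such that $\langle F(x),z-x\rangle<0$ whenever $|x|\ge R$ and $|z|\le R_0$. Let $x^*$ solve $MVI(F,K)$ for some $K\supseteq B_R$. If $|x^*|>R_0$, the point $x=R_0x^*/|x^*|$ violates the inequality. So $|x^*|\le R_0$, and the inequalities with $x\notin B_R$ hold automatically. Thus all these problems have the same solutions as $MVI(F,B_R)$. $\square$

**Remark 5.1** By Proposition 2.1, the mean number of zeros of $F$ is $\mu^{-n}\mathbb E|\det((\mu+\zeta)I+X)|$. For $\mu>1$ this tends to $1$, see [8] for $\tau=1$ and [7, formulas (10) and (13)] for $\tau<1$. Hence, on the nonempty interval $1<\mu<\mu_M$, with probability tending to one the Stampacchia inequality has a unique solution and the Minty inequality has none.

**Remark 5.2** For $\mu>\mu_M$, Theorems 3.1 and 5.1 with $\varepsilon=\kappa(\mu)/2$ give, w.o.p. and for all $x$ and $s>0$,

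$$|x-sF(x)-x^*|^2\le(1-s\kappa(\mu)+s^2\Lambda^2)\,|x-x^*|^2 .$$

So, for a small fixed $s$, the iteration $x\mapsto x-sF(x)$ converges linearly from every starting point, at a rate independent of $n$.

## 6 Quasi-monotonicity and the case of differential type

Solvability of MVI is classically obtained from generalized monotonicity. The solutions found above do not arise in this way. Recall that $F$ is *quasi-monotone* on $K$ if, for $x,y\in K$, the inequality $\langle F(x),y-x\rangle>0$ implies $\langle F(y),y-x\rangle\ge0$.

**Theorem 6.1** For every $\mu>0$ and $\tau\in[0,1]$ there is $R$, independent of $n$, such that w.o.p. $F$ is not quasi-monotone on $B_R$.

**Proof** Fix $v\in\mathbb S$. For $x\in v^\perp$ put $a(x)=\langle G(x),v\rangle$ and $b(x)=\langle G(x+v),v\rangle$. With $s=|x-x'|^2/2$, formula (1) gives

$$n\,\mathbb E\,a(x)a(x')=n\,\mathbb E\,b(x)b(x')=C(s),\qquad n\,\mathbb E\,a(x)b(x')=C(s+\tfrac12)+\tau C'(s+\tfrac12).$$

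So the processes $a-b$ and $a+b$ are independent. The covariance of $\sqrt n\,(a-b)$ is a function of $s$ which is positive at $0$ and tends to $0$ at infinity. Choose $\ell$ such that, for $|x-x'|\ge\ell$, it is at most half its value at $0$.

The ball $B_{R-1}\cap v^\perp$ contains an $\ell$-separated set with at least $((R-1)/\ell)^{n-1}$ points. By Sudakov's inequality, the expected maximum of $a-b$ on this set is at least $c\sqrt{\log((R-1)/\ell)}$, which exceeds $2\mu+2$ for large $R$. Let $x$ be the maximizer. By concentration, w.o.p. $a(x)-b(x)>2\mu+1$. By independence, w.o.p. $|a(x)+b(x)|<1$. Then

$$\langle F(x),v\rangle=a(x)>0,\qquad\langle F(x+v),v\rangle=\mu+b(x)<0 .\qquad\square$$

When $\tau=1$, the Jacobian of $F$ is symmetric, so $F=f'$ for a smooth function $f$. We can then restate our results in the terms of [2].

**Theorem 6.2** Let $\tau=1$ and $F=f'$. Then $1<\mu_M\le\sqrt{8/5}$, and the following hold.

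(i) If $\mu>\mu_M$, then w.o.p. $f$ has a unique global minimizer $x^*$, $f\in IAR(\mathbb R^n,x^*)$, and all nonempty level sets $\{f\le c\}$ are star-shaped about $x^*$.

(ii) If $0<\mu<\mu_M$, then w.o.p. there is no point $x^*$ with $f\in IAR(\mathbb R^n,x^*)$.

(iii) For every fixed $\mu>0$, w.o.p. $f$ is not quasi-convex.

**Proof** The bounds on $\mu_M$ come from Theorem 4.2. By [2, Theorem 2.1], $x^*$ solves $MVI(f',\mathbb R^n)$ if and only if $f\in IAR(\mathbb R^n,x^*)$. Such a point is a global minimizer and lies in the kernel of every nonempty level set. Every minimizer is a zero of $F$, so (i) and (ii) follow from Theorem 5.1.

On the segment $[x,x+v]$ found in the proof of Theorem 6.1, $f$ has positive derivative at the first endpoint and negative derivative at the second. Its maximum on the segment therefore exceeds both endpoint values, which proves (iii). $\square$
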